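\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}[2]{D_{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ber}{Ber}

\title{When Local Progress of SGD Forces Global Progress:\\ The Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long stochastic gradient descent (SGD) can keep improving its accuracy on the current batch without fitting the dataset. Schwartzman showed that if the average improvement is $\beta$ in a $\gamma$-fraction of the epochs, and the model computes functions of complexity $O(\beta^3 n)$, then SGD fits an $n$-element dataset $X$ within $O(K(X)/(\gamma\beta^3 n))$ epochs. That theorem needs exactly reversible steps on a finite parameter space, uniform initialization, and large batches.

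We remove these three requirements, allow complexity of order $\beta^2 n$, and obtain $O(D/(\gamma\beta^2 n))$ epochs. Here $D$ measures how far the parameters spread beyond their initial distribution, and it is zero in the original setting. Steps may erase information, so the result covers SGD in exact real arithmetic. If the functions have complexity $k$ and a step erases $\sigma$ nats on average, then convergence is forced once $\beta$ exceeds $\pi\sqrt{k/2n}+\sqrt{\sigma/2\gamma b}$ plus a lower-order term, where $b$ is the batch size. For small $\beta$, the threshold and the running time are optimal, including the constants.
\end{abstract}

\section{Introduction}
A step of SGD is designed to help on one batch. Whether many such steps help on the whole dataset is a separate question, since each may undo the work of earlier ones. Schwartzman \cite{Sch} gave an answer that makes no reference to the architecture: if the model computes simple functions, then sustained \emph{local progress} on batches implies \emph{global progress} on the dataset.

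The proof in \cite{Sch} needs every step to be a bijection of a finite set of parameter vectors. This is restrictive. In finite precision, a step that contracts towards a minimum merges distinct vectors. In exact arithmetic it shrinks volume, and we will see that even a linear classifier can then make local progress forever at accuracy $1/2$. A theorem that covers such steps must charge for the information they destroy. We prove such a theorem and show that it is sharp.

\paragraph{Overview of our results}
We study SGD with batch size $b$ on a dataset $X$ of size $n$, reshuffled in each epoch and stopped when the accuracy on $X$ reaches $1-\eps$. As in \cite{Sch}, the progress parameter is $\beta=\beta'\eps$. Informally, our assumptions are as follows. The first two are needed only in a $\gamma$-fraction of the epochs.
\begin{enumerate}
\item A step raises the accuracy on its own batch by at least $\beta$, on average over the epoch.
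\item The set of correctly classified elements can be described with $k$ nats.
\item A step erases at most $\sigma$ nats on average. In exact arithmetic the amount erased is $-\ln\det(I-\alpha H)\approx\alpha\tr H$, where $\alpha$ is the step size and $H$ is the Hessian of the batch loss.
\item The parameters spread by at most $D$ nats. For a Gaussian initialization with variance $s_0^2$, this is the growth of their squared norm divided by $2s_0^2$.
\end{enumerate}
Our main result (Theorem~\ref{thm:main}) is that, with high probability, these assumptions can last for at most
\begin{equation}\label{eq:intro}
\frac{D}{n\,(2\gamma\Delta^2-\sigma/b)}\quad\text{epochs, where}\quad
\Delta=\beta-\pi\sqrt{\frac{k}{2n}}-\frac bn-O\Big(\sqrt{\frac{\ln(n/\gamma)}{n}}\Big),
\end{equation}
provided that $\Delta>\sqrt{\sigma/2\gamma b}$. If they hold while the algorithm runs, it must therefore reach accuracy $1-\eps$. The table compares a simplified form of this bound with the main theorem of \cite{Sch}.

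\begin{center}
\begin{tabular}{lll}
\toprule
 & \cite{Sch} & Corollary~\ref{cor:simple}\\
\midrule
Parameter space & finite & arbitrary, e.g.\ $\R^d$\\
Initialization & uniform (so $D=0$) & any density\\
Erasure per step & $0$ & up to $\gamma\beta^2b/4$\\
Complexity in bits & $\beta^3n/512$ & $\beta^2n/56$\\
Smallest batch & $\Theta(\beta^{-2}\log^2(n/\beta))$ & $1$\\
Size of model and elements & $\mathrm{poly}(n)$ & unrestricted\\
Completed epochs & $O(K(X)/(\gamma\beta^3n))$ & $4D/(\gamma\beta^2n)$\\
\bottomrule
\end{tabular}
\end{center}

In the setting of \cite{Sch} we can also drop Assumption 2, and we find that with high probability not even one completed epoch makes local progress (Corollary~\ref{cor:rev}). This implies the theorem of \cite{Sch}. It also shows that an informative statement has to allow $D>0$ or $\sigma>0$.

The bound \eqref{eq:intro} is attained, up to a factor in $\beta$ that tends to $1$ as $\beta\to0$ (Theorem~\ref{thm:sharp}). For $b=1$ the example is SGD on smooth losses. For other $b=o(n)$ it is a more general update rule covered by our theorem. For large batches, plain SGD on a linear classifier matches both terms of the threshold up to constant factors (Theorem~\ref{thm:linear}). Like that of \cite{Sch}, our guarantee is conditional. We do not prove that a particular network makes local progress.

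\paragraph{Outline of our techniques}
There are two ways to make local progress without learning. Consider first a model that is always wrong on half of $X$, and is right on an element of the other half exactly when it has seen that element in the current epoch. Its updates are reversible, but the functions it computes are complex. Consider next a model that is right only on the latest batch. Its functions are simple, but every step erases the previous batch.

We write the progress of an epoch as a sum of one term for each of these effects, a martingale, and a term of size at most $b/n$. The first term is controlled by $k$. Summing its bound along the epoch gives the integral $\int_0^1(\eta(1-\eta))^{-1/2}d\eta=\pi$, and avoids the factor $\beta$ lost in the case analysis of \cite{Sch}. The second term behaves like a martingale when time runs backwards. We show that reversing time costs the total erasure plus the spread. This change of measure replaces explicit encoding, so we pay neither for describing $X$ nor for an $O(\log n)$ overhead in every batch.

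For the lower bound, we combine the two effects so that their contributions add. The model selects its function from a random covering code of the set of seen elements. A single real coordinate, which every step contracts slightly, biases the selection towards the latest batch.

\paragraph{Related work}
The closest work is \cite{Sch}, which builds on the entropy compression method of Moser and Tardos \cite{MT}. We take from it the problem, the idea of running SGD backwards, and the comparison of accuracies on the batch, the seen elements and the unseen elements. We also recall a revised manuscript of \cite{Sch}, in which a large ``accuracy discrepancy'' between batches and large subsets of $X$ forces termination in $O(1)$ epochs. We have not compared constants with that version; inequality \eqref{eq:disc} bounds such a discrepancy in our more general setting. We know of no earlier lower bounds for this problem.

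Tracking a density through the log-determinants of gradient steps is not new. Maclaurin, Duvenaud and Adams \cite{MDA} use it for variational inference. Clerico et al.\ \cite{CFDGD} use it for PAC-Bayes bounds, and in exact arithmetic our total of spread and erasure is their complexity term. They bound the generalization gap of the final iterate over a random dataset. We fix the dataset and control all iterates jointly over the random shuffles. That erasure and free memory pay for information is the principle of Landauer and Bennett \cite{Ben}. Our reversal lemma is in the spirit of fluctuation theorems \cite{Cro}, and Goldt and Seifert \cite{GS} apply related ideas to learning. Our lower bound uses random coding from rate-distortion theory \cite{CT}. Programming a computation into SGD appears, in a different form, in \cite{AS}.

Guarantees for wide networks \cite{ALS} and optimization rates for random reshuffling \cite{MKR,Liu} do not assume local progress. Their global conclusions rely on the architecture or on convexity, so they are incomparable with ours.

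\paragraph{Structure of the paper}
Section~\ref{sec:prelim} sets up the model and tools, Section~\ref{sec:conv} proves the guarantee, and Section~\ref{sec:tight} shows that it is tight.

\section{Preliminaries}\label{sec:prelim}
The dataset $X$ has $n\ge2$ elements, the batch size $b$ divides $n$, and $m=n/b$. Parameters lie in a $\sigma$-finite measure space $(\Omega,\mu)$. The main examples are a finite set with counting measure and $\R^d$ with Lebesgue measure. All maps are assumed measurable. The value $acc(W,x)\in\{0,1\}$ records whether $W$ classifies $x$ correctly. For $g:X\to\{0,1\}$ and nonempty $A\subseteq X$, we write $g(A)$ for the average of $g$ over $A$. We write $z_+=\max\{z,0\}$.

Each batch $B$ determines an update $T_B:\Omega\to\Omega$. For SGD, $T_B(W)=W-\alpha\nabla f_B(W)$, where $f_B$ is the average of the losses $f_x$ over $x\in B$. An \emph{erasure cost} for $T_B$ is a function $c_B:\Omega\to\R$ such that
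\begin{equation}\label{eq:cost}
\int e^{-c_B(w)}\,\phi(T_Bw)\,d\mu(w)\le\int\phi\,d\mu\qquad\text{for all }\phi\ge0 .
\end{equation}

\begin{lemma}\label{lem:cost}
(a) If $\Omega$ is finite, then $c_B(w)=\ln|T_B^{-1}(T_Bw)|$ is an erasure cost. It vanishes when $T_B$ is injective.

(b) For SGD on $\R^d$ with $L$-smooth losses and $\alpha L<1$, the function $c_B(w)=-\ln\det(I-\alpha H)$ with $H=\nabla^2f_B(w)$ is an erasure cost. If $\alpha L\le1/2$, then $c_B(w)\le\alpha\tr H+\alpha^2\|H\|_F^2$.
\end{lemma}
\begin{proof}
In (a), the left side of \eqref{eq:cost} is the sum of $\phi$ over the image of $T_B$. In (b), $T_B$ is Lipschitz and $\|T_Bw-T_Bw'\|\ge(1-\alpha L)\|w-w'\|$. So \eqref{eq:cost} follows from the change of variables formula for injective Lipschitz maps \cite{EG}. The Hessian exists and is symmetric outside a null set. The values of $c_B$ on that set are immaterial, because bi-Lipschitz maps preserve absolute continuity. For the last statement, apply $-\ln(1-z)\le z+z^2$, valid for $|z|\le1/2$, to the eigenvalues of $\alpha H$, as in \cite{CFDGD}.
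\end{proof}

\paragraph{SGD}
The initial point $W_{1,0}$ has a density $p$ with respect to $\mu$. Epoch $i$ draws an independent uniform permutation of $X$ and cuts it into batches $B_{i,1},\dots,B_{i,m}$. It sets $W_{i,j}=T_{B_{i,j}}(W_{i,j-1})$ for $j\in[m]$, and then $W_{i+1,0}=W_{i,m}$. The algorithm stops at the first iterate whose accuracy on $X$ is at least $1-\eps$. We analyze the infinite process, of which the stopped run is a prefix.

Fix probability densities $q_1,q_2,\dots$ on $\Omega$ before the run. The \emph{spread} and the \emph{erasure} after $t$ epochs are
\[
D_t=\ln\frac{p(W_{1,0})}{q_t(W_{t,m})}\in(-\infty,\infty],\qquad
S_t=\sum_{i=1}^t\sum_{j=1}^m c_{B_{i,j}}(W_{i,j-1}).
\]
For example, suppose that $p$ is uniform on a set $\Omega_0$ and that $W_{t,m}$ lies in a fixed set $\Omega_1$. Taking $q_t$ uniform on $\Omega_1$ gives $D_t=\ln(\mu(\Omega_1)/\mu(\Omega_0))$.

\paragraph{Kolmogorov complexity}
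Let $K$ denote prefix complexity in bits. By Kraft's inequality, at most $e^k$ functions $g:X\to\{0,1\}$ satisfy $K(g\mid X)\le k/\ln2$ \cite{LV}. This is the only property our upper bound needs. We therefore fix an arbitrary nonempty family $\G$ of at most $e^k$ functions $X\to\{0,1\}$. It may depend on $X$, but not on the run.

\paragraph{KL-divergence}
Let $\Ber_y(1)=y$ and $\Ber_y(0)=1-y$, and let $\KL{y}{z}$ be the divergence between $\Ber_y$ and $\Ber_z$ in nats. Its second derivative in $y$ is $1/(y(1-y))$. Hence for each $r\in(0,1)$ there is an interval around $1/2$ on which
\begin{equation}\label{eq:kl}
\KL{y}{z}\le 2(y-z)^2/r .
\end{equation}

\paragraph{Concentration bounds}
We use two results of Hoeffding \cite{Hoe}, both valid for all real $\theta$. A centered variable $Y$ with values in an interval of length $l$ satisfies $\E e^{\theta Y}\le e^{\theta^2l^2/8}$. If $B$ is a uniform $b$-subset of $A$ and $g$ is $\{0,1\}$-valued, then
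\begin{equation}\label{eq:hoef}
\E\, e^{\theta b(g(B)-g(A))}\le e^{\theta^2b/8}.
\end{equation}
We also need a form with the correct finite-population variance.

\begin{lemma}\label{lem:split}
Let $A$ be a uniform subset of $X$ of size $\eta n$, where $0<\eta<1$. For every $g:X\to\{0,1\}$ and every $\theta$,
\[
\E\exp\Big(\theta\sqrt{\eta(1-\eta)}\,\big(g(A)-g(X\setminus A)\big)\Big)\le(n+1)\,e^{\theta^2/8n}.
\]
\end{lemma}
\begin{proof}
Let $y=g(X)$. By symmetry we may fix $A$ and take $g$ uniform among the functions with $yn$ ones. This is the law of $n$ independent $\Ber_y$ bits conditioned on the most likely value of their sum, an event of probability at least $1/(n+1)$. Without the conditioning, the variable multiplying $\theta$ has mean zero. It is a sum of independent terms whose squared ranges add up to $\eta(1-\eta)\big(\frac1{\eta n}+\frac1{(1-\eta)n}\big)=\frac1n$. Hoeffding's bound finishes the proof.
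\end{proof}

\section{Convergence guarantees for SGD}\label{sec:conv}
Everything up to Corollary~\ref{cor:simple} holds for arbitrary updates with erasure costs.

\paragraph{Notations}
\begin{itemize}
\item $g_{i,j}=acc(W_{i,j},\cdot)$ is the accuracy function after step $j$ of epoch $i$.
\item $X_{i,j}=B_{i,1}\cup\dots\cup B_{i,j}$ is the set of seen elements, and $\eta_j=j/m$ is its relative size.
\item $P_i=\frac1m\sum_{j=1}^m\big(g_{i,j}(B_{i,j})-g_{i,j-1}(B_{i,j})\big)$ is the local progress of epoch $i$.
\item Epoch $i$ is \emph{simple} if $g_{i,j}\in\G$ for all $1\le j<m$.
\end{itemize}

\paragraph{Assumptions}
Let $\beta>0$, $\gamma\in(0,1]$ and $\sigma,D\ge0$. We say that \emph{the assumptions hold for $t$ epochs} if at least $\gamma t$ epochs $i\in[t]$ satisfy both (1) and (2) below, and (3) and (4) hold.
\begin{enumerate}
\item Local progress: $P_i\ge\beta$.
\item Simple functions: epoch $i$ is simple.
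\item Bounded erasure: $S_t\le\sigma mt$.
\item Bounded spread: $D_t\le D$.
\end{enumerate}

\paragraph{Bounding $t$}
Define
\begin{align*}
M_i&=\frac1m\sum_{j=1}^{m-1}\big(g_{i,j}(X_{i,j})-g_{i,j}(X\setminus X_{i,j})\big),\\
V_i&=\frac1m\sum_{j=1}^{m}\big(g_{i,j-1}(X\setminus X_{i,j-1})-g_{i,j-1}(B_{i,j})\big),\\
U_i&=\frac1m\sum_{j=1}^{m}\big(g_{i,j}(B_{i,j})-g_{i,j}(X_{i,j})\big).
\end{align*}
When we add these, the accuracies on seen and unseen elements cancel for $1\le j<m$. This leaves
\begin{equation}\label{eq:dec}
P_i=M_i+V_i+U_i+\frac{g_{i,m}(X)-g_{i,0}(X)}{m}.
\end{equation}
The last term is at most $b/n$. We bound the other three in turn. Until the main theorem, fix $t$, a deterministic set $J\subseteq[t]$ of size $N\ge1$, and $\ell>0$. A bar denotes the average over $i\in J$.

\paragraph{Term 1: seen versus unseen elements}
This is the only place where $\G$ is used.

\begin{claim}\label{cl:M}
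The probability that all epochs in $J$ are simple and $\bar M>\pi\sqrt{(k+\ell)/2n}$ is at most $(2n^2e^{-\ell})^N$.
\end{claim}
\begin{proof}
Let $\Gamma_i$ be the maximum of $0$ and the numbers $\sqrt{\eta_j(1-\eta_j)}\,(g(X_{i,j})-g(X\setminus X_{i,j}))$, over $g\in\G$ and $1\le j<m$. The function $(\eta(1-\eta))^{-1/2}$ is convex, so its value at $\eta_j$ is at most its average over $[\eta_j-\frac1{2m},\eta_j+\frac1{2m}]$. Thus in a simple epoch
\[
M_i\le\frac{\Gamma_i}{m}\sum_{j=1}^{m-1}\frac1{\sqrt{\eta_j(1-\eta_j)}}\le\Gamma_i\int_0^1\frac{d\eta}{\sqrt{\eta(1-\eta)}}=\pi\Gamma_i .
\]
Each $\Gamma_i$ depends only on the permutation of epoch $i$, so these variables are independent. Bounding the maximum by a sum of at most $me^k$ terms, Lemma~\ref{lem:split} gives $\E e^{\theta\Gamma_i}\le2n^2e^ke^{\theta^2/8n}$ for $\theta\ge0$. Markov's inequality with $\theta=4ny$ yields $\Pr[\bar\Gamma>y]\le(2n^2e^{k-2ny^2})^N$. Take $y=\sqrt{(k+\ell)/2n}$.
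\end{proof}

\paragraph{Term 2: the batch before the step}
The model cannot anticipate its next batch.

\begin{claim}\label{cl:V}
Each of the events $\bar V>\sqrt{\ell/2n}$ and $\bar V<-\sqrt{\ell/2n}$ has probability at most $e^{-N\ell}$.
\end{claim}
\begin{proof}
Given the past, $g_{i,j-1}$ is fixed and $B_{i,j}$ is a uniform $b$-subset of $X\setminus X_{i,j-1}$. Applying \eqref{eq:hoef} to each of the $mN$ steps gives $\E e^{\theta nN\bar V}\le e^{\theta^2nN/8}$. Use Markov's inequality with $\theta=\pm4\sqrt{\ell/2n}$.
\end{proof}

\paragraph{Term 3: the batch after the step}
We would like to treat $B_{i,j}$ as a uniform subset of $X_{i,j}$ that is independent of $W_{i,j}$. The next lemma lets us do so for all steps together, at a total price of $D_t+S_t$.

\begin{lemma}\label{lem:rev}
Let $h_{i,j}(w,A,B)\ge0$. Suppose that for every $w$ and every $A$ of size $jb$, the average of $h_{i,j}(w,A,B)$ over the $b$-subsets $B\subseteq A$ is at most $1$. Then
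\[
\E\Big[e^{-D_t-S_t}\prod_{i=1}^t\prod_{j=1}^m h_{i,j}(W_{i,j},X_{i,j},B_{i,j})\Big]\le1 .
\]
\end{lemma}
\begin{proof}
Put $\Lambda_{1,0}=1/p(W_{1,0})$, $\Lambda_{i+1,0}=\Lambda_{i,m}$, and
\[
\Lambda_{i,j}=\Lambda_{i,j-1}\,e^{-c_{B_{i,j}}(W_{i,j-1})}\,h_{i,j}(W_{i,j},X_{i,j},B_{i,j}).
\]
We show by induction over the steps that for every $\phi\ge0$ and every $A$ of size $jb$,
\begin{equation}\label{eq:ind}
\E\big[\Lambda_{i,j}\,\phi(W_{i,j})\mid X_{i,j}=A\big]\le\int\phi\,d\mu .
\end{equation}
At $(1,0)$ the left side is $\int_{\{p>0\}}\phi\,d\mu$. The conditioning is trivial for $j=0$ and $j=m$, so the statements for $(i,m)$ and $(i+1,0)$ coincide.

Now let $j\ge1$. Given $X_{i,j}=A$, the batch $B_{i,j}$ is a uniform $b$-subset of $A$. Write $\E_B$ for the average over these subsets. Given $X_{i,j-1}$, the batch is independent of $(\Lambda_{i,j-1},W_{i,j-1})$. So the left side of \eqref{eq:ind} equals
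\[
\E_B\,\E\big[\Lambda_{i,j-1}\,\phi_B(W_{i,j-1})\mid X_{i,j-1}=A\setminus B\big],
\quad\text{where }\phi_B(w)=e^{-c_B(w)}h_{i,j}(T_Bw,A,B)\,\phi(T_Bw).
\]
By the induction hypothesis, then \eqref{eq:cost}, then the condition on $h_{i,j}$, this is at most
\[
\E_B\int\phi_B\,d\mu\le\int\E_B\big[h_{i,j}(w,A,B)\big]\phi(w)\,d\mu(w)\le\int\phi\,d\mu .
\]
The lemma is \eqref{eq:ind} at $(t,m)$ with $\phi=q_t$.
\end{proof}

\begin{claim}\label{cl:U}
With probability at least $1-ne^{-N\ell}$,
\[
\bar U\le\sqrt{\frac{(D_t+S_t)_+}{2nN}}+\sqrt{\frac{\ell}{2n}}+\frac1n .
\]
\end{claim}
\begin{proof}
Fix $u\in\{\frac1n,\frac2n,\dots,1\}$. For $i\in J$ let $h_{i,j}(w,A,B)=\exp\big(4ub(g(B)-g(A))-2u^2b\big)$, where $g=acc(w,\cdot)$. For $i\notin J$ let $h_{i,j}=1$. By \eqref{eq:hoef}, Lemma~\ref{lem:rev} applies. Markov's inequality shows that, except with probability $e^{-N\ell}$,
\[
nN(4u\bar U-2u^2)\le D_t+S_t+N\ell .
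\]
Suppose this holds for all $n$ values of $u$. If $\bar U<1/n$ we are done. Otherwise choose $u$ with $u\le\bar U<u+1/n$. The left side is then at least $2nNu^2$, and the claim follows.
\end{proof}

The same lemma controls squared discrepancies. Averaging \eqref{eq:hoef} over $\theta\sim\mathcal N(0,2/b)$ gives $\E e^{b(g(B)-g(A))^2}\le\sqrt2$. So for each $t$, with probability at least $1-\delta$,
\begin{equation}\label{eq:disc}
\frac1{mt}\sum_{i=1}^t\sum_{j=1}^m\big(g_{i,j}(B_{i,j})-g_{i,j}(X_{i,j})\big)^2\le\frac{\ln2}{2b}+\frac{D_t+S_t+\ln(1/\delta)}{nt}.
\end{equation}

\paragraph{Combining the terms}
The epochs that satisfy Assumptions 1 and 2 are not known in advance. Since the failure probabilities above decay exponentially in $N$, we can afford a union bound over all choices. This gives our main theorem.

\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1]$ and $\delta\in(0,1)$, and let $\xi=\frac bn+6\sqrt{\frac1n\ln\frac{7n}{\gamma\delta}}$. With probability at least $1-\delta$, both of the following hold.

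(a) For every $t\ge1$ and every set $J\subseteq[t]$ of at least $\gamma t$ simple epochs,
\[
\frac1{|J|}\sum_{i\in J}P_i\le\pi\sqrt{\frac{k}{2n}}+\sqrt{\frac{(D_t+S_t)_+}{2n|J|}}+\xi .
\]

(b) For all $\beta,\sigma,D$ with $\Delta:=\beta-\pi\sqrt{k/2n}-\xi>\sqrt{\sigma/2\gamma b}$, the assumptions hold for $t$ epochs only if
\[
t\le t^*:=\frac{D}{n(2\gamma\Delta^2-\sigma/b)} .
\]
Thus for any $t>t^*$, if the assumptions hold whenever the algorithm completes $t$ epochs without stopping, then it reaches accuracy $1-\eps$ on $X$ within $t$ epochs.
\end{theorem}
\begin{proof}
Let $\ell=2\ln\frac{7n}{\gamma\delta}$. For a pair $(t,J)$ with $|J|=N$, the upper bounds of Claims~\ref{cl:M}, \ref{cl:V} and \ref{cl:U} fail with total probability at most $(4n^2e^{-\ell})^N$. If $N\ge\gamma t$, there are at most $N/\gamma\le(2/\gamma)^N$ choices of $t$. For each of them there are $\binom tN\le(e/\gamma)^N$ choices of $J$. So the probability that any pair fails is at most
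\[
\sum_{N\ge1}\big(8e\,n^2\gamma^{-2}e^{-\ell}\big)^N\le\sum_{N\ge1}(\delta/2)^N\le\delta .
\]
If no pair fails, \eqref{eq:dec} gives (a), because $\frac bn+\frac1n+(\pi+2)\sqrt{\ell/2n}\le\xi$.

For (b), let $J$ be the set of epochs in $[t]$ that satisfy Assumptions 1 and 2. Part (a) gives $2n\gamma t\Delta^2\le(D_t+S_t)_+\le D+\sigma nt/b$, which rearranges to $t\le t^*$.
\end{proof}

\begin{corollary}\label{cor:simple}
Suppose that $k\le\beta^2n/80$, $\sigma\le\gamma\beta^2b/4$ and $\xi\le\beta/4$. On the event of Theorem~\ref{thm:main}, the assumptions hold for at most $4D/(\gamma\beta^2n)$ epochs.
\end{corollary}
\begin{proof}
Since $\pi/\sqrt{160}<1/4$, we have $\Delta\ge\beta/2$. Hence $2\gamma\Delta^2-\sigma/b\ge\gamma\beta^2/4$.
\end{proof}

The condition on $k$ admits all functions with $K(g\mid X)\le\beta^2n/56$. The condition on $\xi$ holds when $b\le\beta n/8$ and $n\ge(48/\beta)^2\ln\frac{7n}{\gamma\delta}$.

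\subsection{Finite precision and exact arithmetic}
In \cite{Sch}, $\Omega$ is a finite set of floating-point vectors, and the smoothness assumption serves to make every $T_B$ injective. The initial model is a uniformly random bit string, which is what cancels the model size in the final count of that paper. In this setting Assumption 2 is unnecessary.

\begin{corollary}\label{cor:rev}
Let $\Omega$ be finite, every $T_B$ injective, and $W_{1,0}$ uniform. For every $t$, with probability at least $1-\delta$,
\[
\max_{i\le t}P_i\le\frac bn+6\sqrt{\frac{\ln(7nt/\delta)}{n}} .
\]
\end{corollary}
\begin{proof}
Take $c_B=0$ and all $q_i$ uniform, so that $D_i=S_i=0$. For any fixed permutations, $W_{i,j}$ is a bijective image of $W_{1,0}$ and hence uniform. Therefore $g_{i,j}$ is independent of $X_{i,j}$. In the proof of Claim~\ref{cl:M} with $J=\{i\}$, we may then use $g_{i,j}$ in place of the maximum over $\G$, applying Lemma~\ref{lem:split} conditionally on $g_{i,j}$. This gives that claim with $k=0$ and no simplicity requirement. Combine it with Claims~\ref{cl:V} and \ref{cl:U} for $\ell=2\ln(7nt/\delta)$. Each epoch violates the stated bound with probability at most $4n^2e^{-\ell}\le\delta/t$.
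\end{proof}

The theorem of \cite{Sch} assumes $b\ge8\beta^{-2}\ln^2(tn^3)$. Its proof also takes $n$ large enough that $\frac{\beta n}{4b}-1\ge\frac{\beta n}{5b}$, that is, $b\le\beta n/20$. Together these give $n\ge160\beta^{-2}\ln^2(tn^3)$. With $\delta=n^{-2}$, the bound of Corollary~\ref{cor:rev} is then at most $\beta/20+6\beta/\sqrt{80}<\beta$. So with high probability none of the first $t$ epochs satisfies Assumption 1, whatever $K(X)$ is.

In exact arithmetic we obtain a bound in which the dimension does not appear explicitly.

\begin{corollary}
Run SGD on $\R^d$ with $L$-smooth losses, $\alpha L\le1/2$ and $W_{1,0}\sim\mathcal N(0,s_0^2I)$. Let $k\le\beta^2n/80$ and $\xi\le\beta/4$. With probability at least $1-\delta$, the following holds for all $t$. If at least $\gamma t$ of the first $t$ epochs satisfy Assumptions 1 and 2, and the average of $\alpha\tr H+\alpha^2\|H\|_F^2$ over the $mt$ batch Hessians is at most $\gamma\beta^2b/4$, then
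\[
t\le\frac{2\,\big(\|W_{t,m}\|^2-\|W_{1,0}\|^2\big)_+}{s_0^2\,\gamma\beta^2n}.
\]
\end{corollary}
\begin{proof}
With $q_t=p$ we have $D_t=(\|W_{t,m}\|^2-\|W_{1,0}\|^2)/2s_0^2$. Apply Lemma~\ref{lem:cost}(b) and Corollary~\ref{cor:simple}, whose event does not depend on $D$.
\end{proof}

\section{Tightness of the guarantees}\label{sec:tight}

\subsection{The constants are optimal}
Fix $\rho\in(0,1)$. We build a process in which the two square roots of Theorem~\ref{thm:main}(a) contribute at most $a$ and $u$, while the progress is at least $(1-\rho)(a+u)$. Here $a,u>0$ are small constants, $n\to\infty$ and $b=o(n)$. The notation $o(b)$ means $b\cdot o(1)$.

\paragraph{Parameters}
Let $r=1-\rho/3$ and $k=2na^2/\pi^2$. Choose $\tau>0$ with $1-2\tau\ge r$ and $\int_\tau^{1-\tau}(\eta(1-\eta))^{-1/2}d\eta\ge r\pi$. Call $j$ \emph{active} if $\eta_j\in[\tau,1-\tau]$, and call a set active if its size is $jb$ for such a $j$. For active $j$ put
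\[
a_j=\frac{ra}{\pi\sqrt{\eta_j(1-\eta_j)}},\qquad
\lambda'_j=\frac12+(1-\eta_j)a_j,\qquad
\lambda''_j=\frac12-\eta_ja_j,\qquad
\varphi_j=\lambda'_j+ru .
\]
The last three numbers are the intended accuracies on the seen elements, the unseen elements and the latest batch. Choose $c_0=c_0(\rho)\le1/4$ so that, for all $a,u\le c_0$, they lie in a subinterval of $[0.49,0.51]$ that contains $1/2$ and on which \eqref{eq:kl} holds.

Say that $g$ \emph{fits} an active set $A$ of size $jb$ if it has exactly $\lfloor\lambda'_j|A|\rfloor$ ones in $A$ and $\lfloor\lambda''_j|X\setminus A|\rfloor$ ones outside $A$. Such a function has $g(X)\le1/2$.

\begin{claim}\label{cl:code}
Let $C=n^44^b$. For large $n$ there is a family $\G$ containing the zero function, with $\ln|\G|\le k-\Omega(n)$ and the following property. For each active $A$ of size $jb$ there are $g^{A,1},\dots,g^{A,C}\in\G$ that fit $A$, such that for all $b$-subsets $B\subseteq A$ and all $z\in\{0,1\}^B$,
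\[
\frac1C\,\big|\{v: g^{A,v}|_B=z\}\big|\ge e^{-o(b)}\prod_{x\in B}\Ber_{\lambda'_j}(z_x).
\]
\end{claim}
\begin{proof}
By \eqref{eq:kl},
\[
n\Big(\eta_j\KL{\lambda'_j}{\tfrac12}+(1-\eta_j)\KL{\lambda''_j}{\tfrac12}\Big)\le\frac{2n\eta_j(1-\eta_j)a_j^2}{r}=rk .
\]
So by Stirling's formula, a uniformly random function fits $A$ with probability at least $e^{-rk-O(\ln n)}$.

Draw $C$ independent infinite lists of independent uniform functions. Let $g^{A,v}$ be the first member of list $v$ that fits $A$. Let $\G$ consist of the zero function and the first $\lceil e^{(1+r)k/2}\rceil$ members of each list. Since $\ln C=o(n)$, the size bound holds. Each $g^{A,v}$ lies outside $\G$ with probability at most $\exp(-e^{\Omega(n)})$, and there are at most $2^nC$ pairs $(A,v)$.

For fixed $A$, the functions $g^{A,v}$ are independent and uniform among those that fit $A$. Reveal the values of one of them on $B$, one at a time. Since $|A|\ge\tau n$, each value is $1$ with conditional probability $\lambda'_j+O(b/n)$. The pattern $z$ thus has probability $e^{\pm o(b)}\prod_x\Ber_{\lambda'_j}(z_x)\ge4^{-b}$. By the Chernoff bound, its frequency is below $1-1/n$ times this value with probability at most $\exp(-C4^{-b}/2n^2)=e^{-n^2/2}$. There are at most $4^n$ triples $(A,B,z)$, so a union bound completes the proof.
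\end{proof}

\paragraph{Biasing the choice of function}
Define a distribution $\nu_{A,B}$ on $[C]$ as follows. Draw $z\in\{0,1\}^B$ with independent $\Ber_{\varphi_j}$ entries, and then draw $v$ uniformly subject to $g^{A,v}|_B=z$. Every $v$ has positive probability, and by Claim~\ref{cl:code},
\begin{equation}\label{eq:llr}
\ln\big(C\nu_{A,B}(v)\big)\le\sum_{x\in B}\ln\frac{\Ber_{\varphi_j}(g^{A,v}(x))}{\Ber_{\lambda'_j}(g^{A,v}(x))}+o(b).
\end{equation}
Call $[\frac{v-1}C,\frac vC)$ \emph{cell} $v$. Cut $[0,1)$ into consecutive intervals of lengths $\nu_{A,B}(1),\dots,\nu_{A,B}(C)$. Let $\psi_{A,B}$ map the $v$-th interval onto cell $v$ by an increasing affine map, whose slope is $1/(C\nu_{A,B}(v))$. Extend it to an increasing bijection of $\R$ by $\psi_{A,B}(\omega+1)=\psi_{A,B}(\omega)+1$.

\begin{theorem}\label{thm:sharp}
Fix $\rho\in(0,1)$ and $a,u\in(0,c_0(\rho)]$, and let $n\to\infty$ with $b=o(n)$. Let $1\le N\le\min\{t,e^{\sqrt n}\}$ and $\ln(5Nn)\le D\le2nNu^2$. There are a process on $\R^{n+2}$ and a density $q_t$ with the following properties. The accuracy on $X$ never exceeds $1/2$, every epoch is simple with $k=2na^2/\pi^2$, and with probability $1-o(1)$,
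\[
P_i\ge(1-\rho)(a+u)\ \text{ for all }i\le N,\qquad D_t=D,\qquad S_t\le2nNu^2-D .
\]
For $b=1$ the process is SGD with $\alpha=1$ on $\frac12$-smooth losses, with the erasure cost of Lemma~\ref{lem:cost}(b).
\end{theorem}
\begin{proof}
\emph{The process.} Write $W=(Z,\omega,Y)\in\R^X\times\R\times\R$, and start uniformly in the unit cube. Fix $R\ge8$ and shifts $\zeta_{i,j}\in[0,1)$, both chosen later. Put $\kappa=(D-\ln(5Nn))/(mt)$. For $i\le N$ and active $A$, define the pairwise disjoint boxes
\[
Q_{i,A}=R\big((i-1)\one_X+\one_A\big)+[0,1]^X .
\]
If $Z\in Q_{i,A}$ and the fractional part of $\omega$ lies in cell $v$, set $acc(W,\cdot)=g^{A,v}$. If $Z$ lies in no box, set $acc(W,\cdot)=0$. This gives the statements on accuracy and simplicity.

The update $T_B$ adds $R\one_B$ to $Z$ and multiplies $Y$ by $e^\kappa$. If the new $Z$ lies in some $Q_{i,A}$ with $B\subseteq A$ and $|A|=jb$, it also replaces $\omega$ by $\psi_{A,B}(\omega+\zeta_{i,j})$. Along a run, this happens exactly at the active steps of the first $N$ epochs, with $A=X_{i,j}$. Let the cost be $\ln(C\nu_{A,B}(v))-\kappa$ when $\omega$ is updated and lands in cell $v$, and $-\kappa$ otherwise. Fubini's theorem and a change of variables in each coordinate give \eqref{eq:cost}.

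Each update moves $\omega$ by at most $2$, so $\omega$ stays in $I=[-2Nn,3Nn]$. Let $q_t$ be uniform on $(Rt\one_X+[0,1]^X)\times I\times[0,e^{\kappa mt}]$. This set contains $W_{t,m}$ and has volume $e^D$, so $D_t=D$.

\emph{Progress and erasure.} Draw the shifts independently and uniformly. Condition on the permutations, the initial point and all earlier shifts. The fractional part of $\omega+\zeta_{i,j}$ is then uniform, so the new cell has law $\nu_{A,B}$. Hence, given the permutations, the bits $g_{i,j}(x)$ for $i\le N$, active $j$ and $x\in B_{i,j}$ are independent with laws $\Ber_{\varphi_j}$.

In each epoch $i\le N$, apply Hoeffding's inequality with deviation $n^{7/8}$ to the sum of these bits, and to the sum of the bounded logarithms in \eqref{eq:llr}. Also apply Claim~\ref{cl:V} to the single epoch $i$, with $\ell=n^{3/4}$. The total failure probability is $Ne^{-\Omega(n^{3/4})}=o(1)$. Suppose no failure occurs. Since $g_{i,j}=0$ for inactive $j$, including $j=0$ and $j=m$, identity \eqref{eq:dec} gives
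\begin{align*}
P_i&=V_i+\frac1m\sum_{j\text{ active}}\big(g_{i,j}(B_{i,j})-g_{i,j}(X\setminus X_{i,j})\big)\\
&\ge\frac1m\sum_{j\text{ active}}(a_j+ru)-o(1)\ \ge\ r^2(a+u)-o(1).
\end{align*}
The last step uses $m\to\infty$ and the choice of $\tau$. As $r^2>1-\rho$, the bound on $P_i$ follows. By \eqref{eq:llr} and \eqref{eq:kl},
\[
S_t\le N\Big(\sum_{j\text{ active}}b\,\KL{\varphi_j}{\lambda'_j}+o(n)\Big)-\kappa mt
\le N\big(2rnu^2+o(n)\big)-D+\ln(5Nn).
\]
For large $n$ this is at most $2nNu^2-D$. By averaging, some fixed choice of the shifts retains success probability $1-o(1)$. Nothing so far depends on the value of $R$.

\emph{Realization by gradients.} Let $b=1$. The two frequencies in Claim~\ref{cl:code} add up to $1$, so each is within $o(1)$ of $\Ber_{\lambda'_j}(z)$. Every slope of $\psi_{A,\{x\}}$ is such a frequency divided by $\Ber_{\varphi_j}(z)$, and so lies in $[3/4,5/4]$.

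For $i\le N$, active $A$ of size $j$, and $x\in A$, choose $F_{i,A,x}:\R\to\R$ whose derivative is $\frac14$-Lipschitz, has compact support, and equals $\psi_{A,\{x\}}(\omega+\zeta_{i,j})-\omega$ on $I$. Both $F_{i,A,x}$ and its derivative are bounded. Let $\chi:\R^X\to[0,1]$ be smooth, equal to $1$ on $[-\frac14,\frac14]^X$, and supported in $(-\frac12,\frac12)^X$. Define
\[
f_x(W)=-RZ_x-\frac{e^\kappa-1}2\,Y^2-\sum_{i\le N}\ \sum_{\text{active }A\ni x}\chi\Big(\frac ZR-(i-1)\one_X-\one_{A\setminus\{x\}}\Big)F_{i,A,x}(\omega).
\]
The terms of the double sum have disjoint supports. Along a run, $Z/R$ is within $1/8$ of an integer vector in every coordinate, so each factor $\chi$ is locally constant. Thus the gradient step with $\alpha=1$ agrees with $T_{\{x\}}$ along the run, and $-\ln\det(I-\nabla^2f_x)$ almost surely equals the cost defined above.

It remains to check smoothness. The $\omega\omega$ entry of the Hessian is at most $1/4$ in absolute value. So is the $YY$ entry, since $0\le\kappa\le2u^2\le1/8$. All other entries are $O(1/R)$ as $R\to\infty$, uniformly in $W$. For large $R$, every $f_x$ is therefore $\frac12$-smooth.
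\end{proof}

For fixed $\gamma$ and $\delta$, take $N=\gamma t$ and $J=[N]$. The right side of Theorem~\ref{thm:main}(a) is then at most $a+u+o(1)$, and the left side is at least $(1-\rho)(a+u)$. So neither square root can be multiplied by a constant smaller than $1$.

For the running time, put $\sigma=(2nNu^2-D)/(mt)$. The assumptions hold with $\beta=(1-\rho)(\pi\sqrt{k/2n}+u)$ for
\[
t=\frac{D}{n(2\gamma u^2-\sigma/b)}
\]
epochs, and the algorithm does not stop if $\eps<1/2$. This is $t^*$ with $u$ in place of $\Delta$. Taking $a=u$ and $\sigma=0$ shows that the dependence $1/(\gamma\beta^2)$ in Corollary~\ref{cor:simple} is optimal.

The example also meets Assumption 2 in its Kolmogorov form. For rational $a,\rho,\tau$, a smallest family as in Claim~\ref{cl:code} can be found by exhaustive search. Its members satisfy $K(g\mid X)\le\log_2|\G|+O(\log n)\le k/\ln2$.

\subsection{Both terms occur for linear classifiers}
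The losses above are artificial. Up to constant factors, both effects already appear in a linear model with weight decay.

Split $X$ into $d$ groups of equal even size. In each group, give half of the elements the label $y_x=1$ and the rest the label $y_x=-1$. Let $e_x\in\R^d$ be the standard basis vector of the group of $x$. The model predicts $\sgn\langle W,e_x\rangle$, where $\sgn0=1$, and the loss is
\[
f_x(W)=\tfrac L2\|W\|^2-y_x\langle W,e_x\rangle .
\]
Take $\alpha=b$ and $W_{1,0}$ uniform on $[0,1)^d$. The accuracy on $X$ is always exactly $1/2$, and every epoch is simple with $k=d\ln2$.

Fix one group. Let $s(x)=y_x$ on this group and $s(x)=0$ elsewhere, and let $s[A]=\sum_{x\in A}s(x)$.

\begin{claim}\label{cl:walk}
For a uniform $l$-subset $A\subseteq X$, we have $\E|s[A]|\le\sqrt{l/d}$. If $d\le l\le n/2$, then also $\E|s[A]|\ge\frac15\sqrt{l/d}$.
\end{claim}
\begin{proof}
The sampled values have mean $0$, second moment $1/d$ and nonpositive correlations. This gives the upper bound.

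For the lower bound, sample $x_1,x'_1,\dots,x_l,x'_l$ without replacement, and let $Q=\sum_i(s(x_i)-s(x'_i))^2$. Swapping each pair independently at random preserves the distribution. Khintchine's inequality \cite{Sza} states that $\E|\sum_i\pm z_i|\ge(\sum_iz_i^2/2)^{1/2}$ for independent uniform signs. Hence $2\E|s[A]|\ge\E\sqrt{Q/2}$.

Put $y=2l/d\ge2$, so that $\E Q\ge y$. The variable $Q$ is at most twice the number of sampled members of the group, and that number has mean $y$ and variance at most $y$. So $\E Q^2\le4(y^2+y)\le6y^2$. H\"older's inequality gives $\E\sqrt Q\ge(\E Q)^{3/2}(\E Q^2)^{-1/2}\ge\sqrt{y/6}$. Thus $\E|s[A]|\ge\sqrt{l/(24d)}$.
\end{proof}

\begin{theorem}\label{thm:linear}
For this classifier and suitable densities $q_t$, the following hold for every $t$.

(a) If $L=0$, $4\mid m$ and $d\le n/4$, then $D_t=S_t=0$ and $\E P_t\ge\frac1{20}\sqrt{d/n}$.

(b) If $\alpha L=1/2$, $m\ge10^4$ and $d\le b$, then $D_t=d\ln(4b)$, $S_t=mtd\ln2$ and $\frac1t\sum_{i\le t}\E P_i\ge\frac1{50}\sqrt{d/b}$.
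\end{theorem}
\begin{proof}
A step on $B$ replaces the weight $w$ of the group by $w'=(1-\alpha L)w+s[B]$. Call $s[B](\sgn w'-\sgn w)$ the \emph{gain} of the step. It is twice the increase in the number of correctly classified group members in $B$. By symmetry, $\E P_i$ is $d/(2n)$ times the expected total gain of one group in epoch $i$.

(a) Every epoch ends at the initial point, so $q_t=p$ gives $D_t=0$. The Hessians vanish, so $S_t=0$. After step $j$ the weight has sign $\sgn s[X_{i,j}]$. Given $X_{i,j}$, the means of $s[B_{i,j}]$ and $s[B_{i,j+1}]$ are $s[X_{i,j}]/j$ and $-s[X_{i,j}]/(m-j)$. The expected gain of an epoch is therefore
\[
\sum_{j=1}^{m-1}\Big(\frac1j+\frac1{m-j}\Big)\E|s[X_{i,j}]|\ge\frac m4\cdot\frac4m\cdot\frac15\sqrt{\frac n{4d}}=\frac1{10}\sqrt{\frac nd},
\]
where we kept the terms with $m/4\le j\le m/2$ and used Claim~\ref{cl:walk}.

(b) The weights stay in $[-2b,2b]^d$, and we take $q_t$ uniform on this cube. Every step has cost $d\ln2$. Number the steps $l=1,\dots,mt$, and write $w_l=w_{l-1}/2+z_l$, where $z_l$ is the label sum of the group in that batch. We have $z_l\sgn w_l\ge|w_l|-|w_{l-1}|/2$ and $|z_l|\le|w_l|+|w_{l-1}|/2$. Summing both and using $|w_0|\le1$ gives
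\[
\sum_lz_l\sgn w_l\ge\frac13\sum_l|z_l|-1 .
\]
By Claim~\ref{cl:walk}, the right side has expectation at least $\frac{mt}{15}\sqrt{b/d}-1$.

At step $j$ of epoch $i$, the mean of $z_l$ given the past is $s[X\setminus X_{i,j-1}]/(m-j+1)$. So Claim~\ref{cl:walk} gives $\E[z_l\sgn w_{l-1}]\le\sqrt{b/(d(m-j+1))}$, which sums to at most $2\sqrt{mb/d}$ over an epoch. The expected gain per epoch, averaged over the $t$ epochs, is thus at least
\[
\Big(\frac m{15}-2\sqrt m-1\Big)\sqrt{\frac bd}\ge\frac m{25}\sqrt{\frac bd}.\qedhere
\]
\end{proof}

So plain SGD sustains expected progress $\beta$ forever at accuracy $1/2$ in two situations. In the first, $k=O(\beta^2n)$ and nothing is erased. In the second, $\sigma$ and $k$ are both $O(\beta^2b)$. The loss in the second example is smooth and its complexity does not grow with $n$. Smoothness and simple functions are therefore not enough in exact arithmetic, and some condition such as Assumption 3 is necessary.

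\begin{thebibliography}{99}
\bibitem{AS} E.~Abbe and C.~Sandon. On the universality of deep learning. NeurIPS, 2020.
\bibitem{ALS} Z.~Allen-Zhu, Y.~Li and Z.~Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
\bibitem{Ben} C.~H. Bennett. The thermodynamics of computation: a review. \emph{Int. J. Theor. Phys.} 21, 1982.
\bibitem{CFDGD} E.~Clerico, T.~Farghly, G.~Deligiannidis, B.~Guedj and A.~Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. ALT, 2025. arXiv:2209.02525.
\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.
\bibitem{Cro} G.~E. Crooks. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. \emph{Phys. Rev. E} 60, 1999.
\bibitem{EG} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
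\bibitem{GS} S.~Goldt and U.~Seifert. Stochastic thermodynamics of learning. \emph{Phys. Rev. Lett.} 118, 2017.
\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{LV} M.~Li and P.~Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its Applications}. Springer, 4th edition, 2019.
\bibitem{Liu} Z.~Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.
\bibitem{MDA} D.~Maclaurin, D.~Duvenaud and R.~P. Adams. Early stopping is nonparametric variational inference. arXiv:1504.01344, 2015.
\bibitem{MKR} K.~Mishchenko, A.~Khaled and P.~Richt\'arik. Random reshuffling: simple analysis with vast improvements. NeurIPS, 2020.
\bibitem{MT} R.~A. Moser and G.~Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{J. ACM} 57, 2010.
\bibitem{Sch} G.~Schwartzman. SGD through the lens of Kolmogorov complexity. arXiv:2111.05478, 2021.
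\bibitem{Sza} S.~J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.} 58, 1976.
\end{thebibliography}

\end{document}
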